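# Decentralized Online Convex Optimization with Unknown Message Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online convex optimization (D-OCO), $N$ networked agents minimize a sum of local losses over $T$ rounds. Qiu, Zhang and Achddou (2026) obtained regret $\widetilde O(N\sqrt{d_{\rm tot}}+N\sqrt T/\rho^{1/4})$ under unknown feedback delays, where $d_{\rm tot}$ is the total delay per agent and $\rho$ is the spectral gap. Their delay term does not depend on the network. We show that this decoupling requires instantaneous messages. If the same delays also apply to the agents' messages, the minimax regret on the cycle is $\Theta(N\sqrt{d_{\rm tot}/\rho}+N\sqrt T/\rho^{1/4})$, so an average delay of one round cancels the entire gain of accelerated gossip. More generally, we determine the minimax regret up to absolute constants on every network and for every delay budget, for convex and for strongly convex losses. Once the total message delay $c_{\rm tot}$ is at least $T$, the convex rate is $N\sqrt{d_{\rm tot}+Hc_{\rm tot}}$, where $H$ is the maximum commute time of the network. For the average agent on a vertex-transitive network, $1/\rho$ replaces $H$, up to a factor $\sqrt{\ln N}$ in the regret. Our algorithms are deterministic and need no knowledge of the delays, the horizon or the topology.

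## 1 Introduction

In D-OCO, each agent sees only its own gradients, talks only to its neighbors, and is evaluated on the losses of the whole network. Information therefore arrives late for two reasons: a gradient takes time to be produced, and then takes time to travel.

Qiu, Zhang and Achddou (2026) showed that these two costs add. Their regret bound, $\widetilde O(N\sqrt{d_{\rm tot}}+N\sqrt T/\rho^{1/4})$, holds for unknown feedback delays that vary arbitrarily over rounds and agents. Only the average delay matters, and it is not multiplied by any spectral quantity. In their model, however, every message crosses its link in one round, whereas the congestion and unreliable connectivity that motivate the model also hold up messages. This leads to the following question:

> *Can the cost of the total delay remain independent of the network when messages are delayed too? If not, which property of the network determines it?*

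We answer the first question negatively and settle the second. An adversary need not slow the whole network, because it can place its delays just ahead of the spreading information. Holding a link for $k$ rounds costs about $k^2/2$ in total delay. The price of imposing a profile of arrival times is therefore a Dirichlet energy, and random-walk quantities become information-theoretic limits. Our results are as follows.

- **Convex losses.** On every network, the minimax regret is $\Theta\big(N\min\{T,\sqrt{T(d+\tau(c))}\}\big)$. Here $d$ and $c$ are the average feedback and message delays, and $\tau$ is given by a variational formula. It equals the diameter at $c=0$, and it is $\Theta(Hc)$ for $c\ge H^{-1/2}$.
- **The average agent.** We obtain mean regret $O\big(N\sqrt{d_{\rm tot}+(T/\sqrt\rho+c_{\rm tot}/\rho)\ln N}\big)$. The term $c_{\rm tot}/\rho$ is necessary on every vertex-transitive network, so the obstruction is not caused by a few isolated agents.
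- **Strongly convex losses.** The rate is $\Theta(N\kappa\ln(1+T/\kappa))$, where $\kappa=d+\tau(c)$ and $d,c$ now bound the peak backlogs.

The lower bounds allow randomization, messages of any size, and advance knowledge of all delays.

## 2 Related Works

**Decentralized online convex optimization.** Wan et al. (2024) used accelerated gossip to improve the network factor in the regret from $\rho^{-1/2}$ to $\rho^{-1/4}$, and proved a lower bound on the cycle. Later work treats limited communication (Yang et al., 2026) and exp-concave losses (Qiu, Zhang and Wan, 2026). Van der Hoeven et al. (2022) forward gradients and obtain bounds in terms of the diameter.

**Online learning with delayed feedback.** Block constructions for lower bounds go back to Weinberger and Ordentlich (2002), and total-delay bounds to Quanrud and Khashabi (2015). Hsieh et al. (2022) analyze multi-agent dual averaging in terms of the feedback unavailable to the acting agent. Our update is of their type. We determine how large this end-to-end quantity can be under a budget on the delays of individual links.

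**D-OCO with delayed feedback.** Cao and Başar (2022) treat time-invariant feedback delays, and Nguyen et al. (2024) treat varying delays with a known total. The closest work is Qiu, Zhang and Achddou (2026). We take from it the idea of tuning the learning rate by sharing counts of missing observations, and the augmented gradients for strongly convex losses.

**Slow links and changing networks.** Even et al. (2021) study offline optimization with a fixed delay bound on each link, where the lower bound is a shortest-path diameter. Sourav et al. (2016) study gossip with fixed latencies. Kovalev et al. (2021) and Metelev et al. (2023) rule out acceleration on specially built sequences of graphs, by rewiring them against the informed set. Our adversary shares their idea of following that set, but it works on any given fixed graph. We know of no earlier minimax bound in terms of the total message delay.

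## 3 Preliminary

**Protocol.** The $N\ge2$ agents are the vertices of a connected undirected graph $G=(V,E)$.

**Assumption 1.** The domain $\mathcal X\subset\mathbb R^n$ is closed and convex, contains $0$, and has diameter $D$. Each local loss $f_t(v,\cdot)$ is convex, with subgradients of Euclidean norm at most $L$.

In round $t$, agent $u$ plays $x_t(u)$, receives any feedback that is due, and sends a message to each neighbor.

- The subgradient $g_t(u)$ of $f_t(u,\cdot)$ at $x_t(u)$ is received in round $t+d_t(u)$, without a time stamp.
- The message sent on link $(u,v)$ is delivered at the end of round $t+c_t(u,v)$. It can be used from the following round.

The delays are nonnegative integers, and we call their collection a *schedule*. Arrivals later than round $T$ are moved to round $T$, where they are equally useless. The model of Qiu, Zhang and Achddou (2026) is the case $c_t\equiv0$. Define

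$$\mathrm{Reg}_T(u)=\max_{x\in\mathcal X}\sum_{t=1}^T\sum_{v\in V}\big(f_t(v,x_t(u))-f_t(v,x)\big).$$

We study $\mathrm{Reg}_T=\max_u\mathrm{Reg}_T(u)$ and $\overline{\mathrm{Reg}}_T=\frac1N\sum_u(\mathrm{Reg}_T(u))_+$. Both are always at most $DLNT$.

**Delay budgets.** Let $W$ be a symmetric, doubly stochastic, positive semidefinite matrix whose off-diagonal entries are positive exactly on $E$. Put $\rho=1-\sigma_2(W)$. Let $\nu_t(u)$ be the number of gradients that $u$ has received through round $t$. Let $b_t(u,v)$ be the number of messages in flight on $(u,v)$ after round $t$, with $b_t(u,u)=0$. Set

$$d_{\rm tot}=\frac1N\sum_{t,u}d_t(u),\qquad \delta_{\max}=\max_t\frac1N\sum_u(t-\nu_t(u)),$$

$$\gamma_t=\frac1N\sum_{u,v}W(u,v)b_t(u,v),\qquad c_{\rm tot}=\sum_t\gamma_t,\qquad\gamma_{\max}=\max_t\gamma_t .$$

Thus $c_{\rm tot}=\frac1N\sum_t\sum_{u\ne v}W(u,v)c_t(u,v)$ is the total message delay, averaged over links with the gossip weights. Also $d_{\rm tot}\le T\delta_{\max}$ and $c_{\rm tot}\le T\gamma_{\max}$.

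**Effective delay.** For $\phi:V\to\mathbb R$, write $\operatorname{osc}\phi=\max\phi-\min\phi$ and

$$\mathcal E(\phi)=\frac1N\sum_{u,v}W(u,v)(\phi(v)-\phi(u))_+^2,\qquad \mathcal E_1(\phi)=\frac1N\sum_{u,v}W(u,v)(\phi(v)-\phi(u)-1)_+^2 .$$

Let $H$ be the largest expected time that the random walk $W$ takes to go from one vertex to another and back. We use two standard facts (Chandra et al., 1989; Levin and Peres, 2017):

$$H=\max_{\phi\text{ nonconstant}}\frac{(\operatorname{osc}\phi)^2}{\mathcal E(\phi)},\qquad\qquad \rho\operatorname{Var}(\phi)\le\mathcal E(\phi).\tag{1}$$

The variance is taken under the uniform distribution on $V$.

**Definition 2.** The *effective delay* at budget $c\ge0$ is

$$\tau(c)=\max\{\operatorname{osc}\phi:\ \mathcal E_1(\phi)\le c\operatorname{osc}\phi\}.$$

**Proposition 3.** The function $\tau$ is nondecreasing, $\tau(0)=\operatorname{diam}G$, and:

1. $\max\{\operatorname{diam}G,Hc\}\le\tau(c)\le\sqrt H+2Hc$.
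2. $\tau(Kc)\le K\tau(c)$ for $K\ge1$.
3. If $h=\operatorname{osc}\phi>\tau(c)$, then $\mathcal E_1(\phi)\ge ch^2/\tau(c)$.

**Other notations.** Let $\leadsto$ be the causal order (Lamport, 1978) generated by the steps $(u,t)\to(u,t+1)$ and $(u,t)\to(v,t+c_t(u,v)+1)$. Let $s_{vu}(t)$ be the largest round $s<t$ with $(v,s)\leadsto(u,t)$, or $0$ if there is none. Put $s_*(t)=\min_{u,v}s_{vu}(t)$. For an aggregator $\mathsf A\in\{\max,\mathrm{mean}\}$, define

$$\mathrm{Age}_{\mathsf A}=\sum_{t=1}^T\mathsf A_{u,v}\big(t-s_{vu}(t)\big).$$

We write $\Pi$ for the Euclidean projection onto $\mathcal X$. All hidden constants are absolute unless stated otherwise.

## 4 D-OCO with General Convex Loss Functions

We first give an algorithm for unknown delays and then prove matching lower bounds.

### 4.1 Adaptive Algorithm with Unknown Delays

Each agent evaluates gradients at its own decision, so the agents need nearly equal learning rates. They cannot wait for agreement, because any message may be late. Algorithm 1 instead averages statistics $\lambda_t(v)$ that grow by at most $\sqrt2$ per round. An outdated learning rate then does no more harm than an outdated sum of gradients.

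> **Algorithm 1** (agent $u$, aggregator $\mathsf A$).
> Keep a table with one record $(s,z_s(v),\nu_s(v),k_s(v),\lambda_s(v))$ per agent $v$, initially all zero. In round $t$, let $s_v$ be the stamp of the stored record of $v$.
>
> 1. Compute $Z_t(u)=\frac1N\sum_v z_{s_v}(v)$ and $k_t(u)=\frac1N\sum_v\nu_{s_v}(v)$.
> 2. Set $\widehat\Lambda_t(u)=1+\frac1N\sum_v\lambda_{s_v}(v)$ and play $x_t(u)=\Pi\big(-DZ_t(u)/(L\widehat\Lambda_t(u))\big)$.
> 3. Set $q_t(u)=\mathsf A_v\big(t-k_{s_v}(v)\big)$ and $\lambda_t(u)=\sqrt{\lambda_{t-1}(u)^2+q_t(u)}$.
> 4. Let $z_t(u)$ be the sum of all local gradients received through round $t$. Store the new record of $u$ with stamp $t$.
> 5. Send the table to all neighbors. On receiving tables, keep the newest record of each agent.

By construction, $s_v=s_{vu}(t)$.

**Theorem 4.** Under Assumption 1, for every schedule, Algorithm 1 satisfies

$$\mathsf A_u(\mathrm{Reg}_T(u))_+=O\big(DLN\sqrt{d_{\rm tot}+\mathrm{Age}_{\mathsf A}}\big).\tag{2}$$

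With $\mathsf A=\max$ and $\mathsf A=\mathrm{mean}$, respectively, this gives

$$\mathrm{Reg}_T=O\Big(DLN\sqrt{d_{\rm tot}+T\,\tau(c_{\rm tot}/T)}\Big),$$

$$\overline{\mathrm{Reg}}_T=O\Big(DLN\sqrt{d_{\rm tot}+\big(T/\sqrt\rho+c_{\rm tot}/\rho\big)\ln N}\Big).$$

The algorithm does not use $W$, so the bounds hold for all admissible weights at once. Its messages contain $N$ vectors. When the topology is known and $c_{\rm tot}\ge T$, two vectors give the same rate.

**Proposition 5.** If $W$ is known, a variant of Algorithm 1 whose messages contain two vectors and $O(N)$ scalars has $\mathrm{Reg}_T=O\big(DLN\sqrt{d_{\rm tot}+H(T+c_{\rm tot})}\big)$.

**Proof sketch.** The full proofs are in Appendices B.1–B.3. We compare each decision with that of a leader who knows all gradients, which gives (2). If information fails to cross the network during some window, its arrival times form a function whose energy $\mathcal E_1$ is at most twice the backlog summed over that window. A covering argument then bounds $\mathrm{Age}_{\max}$. For $\mathrm{Age}_{\rm mean}$, the Poincaré inequality shows that a window with little backlog connects any two large sets, and $O(\ln N)$ such windows connect most pairs.

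### 4.2 Lower Bound

We call $W$ *vertex-transitive* if the permutations that preserve $W$ act transitively on $V$.

**Theorem 6.** Fix any $G,W,\mathcal X,T$ and any $d,c\ge0$. There is a schedule with $\delta_{\max}\le d$ and $\gamma_{\max}\le c$ on which every algorithm suffers, for some sequence of linear losses,

$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(DLN\min\big\{T,\sqrt{T(d+\tau(c))}\big\}\Big).$$

If $W$ is vertex-transitive, there is also such a schedule that forces

$$\mathbb E\,\overline{\mathrm{Reg}}_T=\Omega\Big(DLN\min\big\{T,\sqrt{T(1+d+c/\rho)}\big\}\Big).$$

These schedules have $d_{\rm tot}\le dT$ and $c_{\rm tot}\le cT$. The first bound therefore matches Theorem 4 on every network. The second matches it up to $\sqrt{\ln N}$ whenever $c\ge\sqrt\rho$.

The proof, in Appendix B.4, takes an extremal $\phi$ in Definition 2 and sweeps a blockade through its level sets. The sweep skips the levels that are expensive to hold, so the budget is respected in every round.

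## 5 D-OCO with Strongly Convex Loss Functions

Suppose now that every local loss is $\alpha$-strongly convex. **Algorithm 2** forwards records as Algorithm 1 does, but a record contains only its stamp and $z_s^+(v)=z_s(v)-\alpha\sum_{r\le s}x_r(v)$. Agent $u$ plays

$$x_t(u)=\Pi\Big(-\frac1{\alpha tN}\sum_vz^+_{s_{vu}(t)}(v)\Big).$$

**Theorem 7.** Under Assumption 1 and $\alpha$-strong convexity, Algorithm 2 satisfies

$$\mathrm{Reg}_T\le\frac{54NL^2}{\alpha}\,\kappa\ln\Big(1+\frac T\kappa\Big),\qquad\kappa=\delta_{\max}+\tau(\gamma_{\max}).$$

**Theorem 8.** Let $\mathcal X=[0,D]$ and $L=\alpha D$. Fix any $G,W,T$ and $d,c\ge0$, and put $\kappa=d+\tau(c)$. There is a schedule with $\delta_{\max}\le d$ and $\gamma_{\max}\le c$ on which every algorithm suffers, for some $\alpha$-strongly convex losses,

$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(\frac{NL^2}\alpha\,\kappa\ln\Big(1+\frac T\kappa\Big)\Big).$$

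The normalization $L=\alpha D$ is also that of the lower bound of Qiu, Zhang and Achddou (2026). Both proofs are in Appendix C.

## 6 Examples

**One delay per agent.** Say that the delays are *shared* if $c_t(u,v)=d_t(u)$ on every link. This model has exactly the parameters of Qiu, Zhang and Achddou (2026).

**Corollary 9.** Let $G$ be the cycle with $4\mid N$, let $W=I-\mathrm{Lap}(G)/4$, and let the delays be shared. For both $\mathrm{Reg}_T$ and $\overline{\mathrm{Reg}}_T$, the convex minimax rate under the budget $d_{\rm tot}$ is

$$\Theta\Big(DLN\min\Big\{T,\ \sqrt{\frac{d_{\rm tot}}\rho}+\frac{\sqrt T}{\rho^{1/4}}\Big\}\Big).$$

In the setting of Theorem 8, the rate under the budget $\delta_{\max}$ is $\Theta\big(\frac{NL^2}\alpha\kappa\ln(1+T/\kappa)\big)$ with $\kappa=\delta_{\max}/\rho+\rho^{-1/2}$.

The proof is in Appendix D. The mechanism is simple on the cycle. Information leaves an arc in two directions, and each agent it reaches holds its messages for $k$ rounds. At most two agents are slow at any time, and the average delay is $k/N$. Yet the information travels as slowly as if every agent always had delay $k$.

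Two consequences follow. First, the cycle tolerates an average feedback delay of order $N$ without a change of rate, but an average shared delay of only order $1/N$. Second, time-invariant shared delays with average $d$ give $\mathrm{Age}_{\max}\le TN(1+d)$. By (2), letting the delays vary in time therefore costs a factor $\Omega(\sqrt N)$ in regret when $d\ge1$ and $T\ge N^2d$.

**Three topologies.** Take $W=I-\mathrm{Lap}(G)/\sigma_1(\mathrm{Lap}(G))$ and $c_{\rm tot}\ge\max\{T,d_{\rm tot}\}$. Until it reaches $DLNT$, the minimax regret is $DLN\sqrt{c_{\rm tot}}$ times the factor below. Here $\widetilde\Theta$ hides at most $\sqrt{\ln N}$.

| Network | $H$ | $1/\rho$ | Worst agent | Average agent |
|---|---|---|---|---|
| Complete graph | $2N$ | $1$ | $\Theta(\sqrt N)$ | $\widetilde\Theta(1)$ |
| Square torus | $\Theta(N\ln N)$ | $\Theta(N)$ | $\Theta(\sqrt{N\ln N})$ | $\widetilde\Theta(\sqrt N)$ |
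| Cycle | $\Theta(N^2)$ | $\Theta(N^2)$ | $\Theta(N)$ | $\Theta(N)$ |

We leave open the exact mean regret on general networks, and whether one vector and $O(1)$ scalars per message suffice.

## A Preliminary Results

We use three standard facts.

- *Be-the-leader* (Kalai and Vempala, 2005). If $y_t$ minimizes $\sum_{r\le t}\ell_r$ over $\mathcal X$ for each $t$, then $\sum_t\ell_t(y_t)\le\min_x\sum_t\ell_t(x)$.
- For positive numbers $\mu_t$, we have $\sum_t\mu_t/\sqrt{\sum_{r\le t}\mu_r}\le2\sqrt{\sum_t\mu_t}$.
- *Khintchine's inequality* (Szarek, 1976). For independent uniform signs, $\mathbb E|\sum_ja_j\varepsilon_j|\ge(\frac12\sum_ja_j^2)^{1/2}$.

### A.1 Proof of Proposition 3

We have $x_+^2\le2(x-1)_+^2+2\cdot\mathbf 1[x>0]$, and $\phi$ increases along at most one orientation of each edge. Hence

$$\mathcal E(\phi)\le2\mathcal E_1(\phi)+1.\tag{3}$$

By (1), a feasible $\phi$ with oscillation $h$ satisfies $h^2\le H(2ch+1)$, so $h\le\sqrt H+2Hc$. The maximum in Definition 2 is therefore attained, by compactness. Monotonicity in $c$ is immediate.

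The equality $\mathcal E_1(\phi)=0$ holds exactly when $\phi$ is $1$-Lipschitz on $G$, so $\tau(0)=\operatorname{diam}G$. A maximizer in (1), scaled to oscillation $Hc$, has $\mathcal E_1\le\mathcal E=Hc^2$ and is feasible. This proves part 1.

For $K\ge1$ we have $\mathcal E_1(\phi/K)\le\mathcal E_1(\phi)/K^2$, which gives part 2. For part 3, scale $\phi$ to any oscillation $h'\in(\tau(c),h]$. The result is infeasible, so $\mathcal E_1(\phi)\ge(h/h')^2ch'$. Let $h'$ decrease to $\tau(c)$. ∎

### A.2 Facts on the delay

A *lag map* is a nondecreasing map $f$ of $\{0,\dots,T\}$ into itself with $f(t)\le t$. Write $|f|=\sum_t(t-f(t))$. The maps $s_{vu}$, $s_*$ and $\nu^w:t\mapsto\nu_t(w)$ are lag maps, and $\frac1N\sum_w|\nu^w|=d_{\rm tot}$.

**Lemma 10.** For lag maps $f_1,\dots,f_k$ and positive weights $p_i$ that sum to $1$,

$$|f_k\circ\dots\circ f_1|\le2\sum_i|f_i|/p_i .$$

*Proof.* Extend a lag map to $[0,T]$ by $\tilde f(x)=\min\{x,f(\lceil x\rceil)\}$. For a function $g$ on $[0,T]$, let $R(g)=\{(y,x):g(x)<y<x\}$. The area of $R(\tilde f)$ is $\sum_{t:f(t)<t}(t-f(t)-\frac12)$, which lies between $|f|/2$ and $|f|$.

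Put $F=f_k\circ\dots\circ f_1$ and $g=\tilde f_k\circ\dots\circ\tilde f_1$. The function $g$ is nondecreasing, is at most the identity, and equals $F$ on integers. So $g\le\tilde F$, and $R(g)$ has area at least $|F|/2$.

For $(y,x)\in R(g)$, set $x_i=x-(p_1+\dots+p_i)(x-y)$. If $\tilde f_i(x_{i-1})\ge x_i$ for every $i$, monotonicity gives $g(x)\ge y$, which is false. Thus $(x_i,x_{i-1})\in R(\tilde f_i)$ for some $i$. The linear map $(y,x)\mapsto(x_i,x_{i-1})$ has determinant $p_i$. Hence $R(g)$ has area at most $\sum_i|f_i|/p_i$. ∎

A *window* is a set of rounds $I=[s,t)$ with $1\le s<t\le T$. Put $\Gamma(I)=\sum_{r\in I}\gamma_r$. The window *blocks* the pair $(v,u)$ if $(v,s)\not\leadsto(u,t)$. It blocks $(A,B)$ if it blocks every pair in $A\times B$. Since waiting is a causal step,

$$t-s_{vu}(t)=1+\#\{s:\ [s,t)\text{ blocks }(v,u)\}.\tag{4}$$

**Lemma 11.** Suppose a window $I$ of length $h$ blocks a pair of nonempty sets $(A,B)$. Then some $\phi:V\to[0,h]$ equals $0$ on $A$, equals $h$ on $B$, and has $\mathcal E_1(\phi)\le2\Gamma(I)$. Consequently,

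$$\frac{|A||B|}{N^2}\le\frac{1+4\Gamma(I)}{\rho h^2}.\tag{5}$$

*Proof.* Write $I=[s,t)$. Let $s+\phi(u)$ be the first round in which $u$ is reached from $A\times\{s\}$, capped at $t$.

Consider a link with $k=\phi(v)-\phi(u)-1\ge1$. Then $u$ is reached in round $r=s+\phi(u)$, and $v$ is not reached by round $r+k$. So none of the messages sent on this link in rounds $r,\dots,r+k-1$ is delivered by the end of round $r+k-1$. These rounds lie in $I$, and the backlogs after them are at least $1,\dots,k$. Their sum is at least $k^2/2$. Summing over links with weights $W(u,v)/N$ proves the first claim.

Finally, $\operatorname{Var}(\phi)\ge|A||B|h^2/N^2$, and (1) and (3) give (5). ∎

Without delays, (5) is an inequality of the type proved by Alon and Milman (1985).

**Lemma 12.** For $\theta>0$, at most $3c_{\rm tot}/(2\theta)$ windows satisfy $\Gamma(I)\ge\theta|I|^2$.

*Proof.* As in Vitali's covering lemma, go through these windows in order of decreasing length, and select each one that is disjoint from those already selected. Every window in the family meets a selected window $J$ that is at least as long. A given $J$ meets at most $\sum_{\ell\le|J|}(|J|+\ell-1)\le\frac32|J|^2$ such windows. By disjointness, $\sum_J|J|^2\le c_{\rm tot}/\theta$. ∎

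## B Omitted Details in Section 4

### B.1 Bounds on the age of information

**Lemma 13.** We have $\mathrm{Age}_{\max}\le5T\tau(c_{\rm tot}/T)$. Moreover, $t-s_*(t)\le3\tau(\gamma_{\max})$ for every $t$.

*Proof.* Put $c=c_{\rm tot}/T$ and $\tau=\tau(c)\ge1$. By (4), $\mathrm{Age}_{\max}$ is at most $T$ plus the number of windows that block some pair. At most $T\tau$ windows have length at most $\tau$. If $c=0$, Lemma 11 shows that no longer window blocks a pair. If $c>0$, Lemma 11 and Proposition 3 show that a longer blocking window has $\Gamma(I)\ge c|I|^2/(2\tau)$. By Lemma 12, there are at most $3T\tau$ of these.

For the second claim, a blocking window of length $h$ yields $\phi$ with oscillation $h$ and $\mathcal E_1(\phi)\le2\gamma_{\max}h$. So $h\le\tau(2\gamma_{\max})\le2\tau(\gamma_{\max})$, and (4) finishes the proof. ∎

Call a window *joining* if it blocks no pair of sets that both have size at least $N/6$. Put $K=\lceil\log_2N\rceil+1$. The next lemma is a layered version of a standard pruning argument for expanders (compare Upfal, 1994).

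**Lemma 14.** Suppose a window contains $K$ disjoint joining windows. Then there is a set $U$ of at least $N/2$ agents, each of which reaches at least $N/2$ agents across the window.

*Proof.* Order the joining windows by time, and let $R_j(S)$ be the set reached from $S$ across the $j$th one. If $|S|\ge N/6$, then $|R_j(S)|>5N/6$.

We construct sets $U_j$ of size greater than $5N/6$, going backward from $U_K=V$. Given $U_{j+1}$, let $X$ be a largest set, possibly empty, with

$$|X|\le N/3\qquad\text{and}\qquad|R_j(X)\cap U_{j+1}|\le2|X|.$$

If $|X|\ge N/6$, the intersection would have more than $2N/3\ge2|X|$ elements. So $|X|<N/6$, and we set $U_j=V\setminus X$. For nonempty $S\subseteq U_j$ with $|S|\le N/6$, the set $X\cup S$ violates the second condition by maximality. This implies $|R_j(S)\cap U_{j+1}|>2|S|$.

Take $U=U_1$. For $v\in U$, put $S_1=\{v\}$ and $S_{j+1}=R_j(S_j)\cap U_{j+1}$. These sets more than double as long as their size is at most $N/6$. Hence some $S_j$ with $j\le K$ is larger than $N/6$, and then $|R_j(S_j)|>5N/6$. Waiting bridges the gaps between the windows. ∎

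**Lemma 15.** $\mathrm{Age}_{\rm mean}=O\big(K(T/\sqrt\rho+c_{\rm tot}/\rho)\big)$.

*Proof.* Let $p(I)$ be the fraction of ordered pairs that $I$ blocks. By (4), $\mathrm{Age}_{\rm mean}=T+\sum_Ip(I)$. Windows shorter than $h_0=108K/\sqrt\rho$ contribute at most $Th_0$.

For a window $I$ of length $h\ge h_0$, put $\ell=\lfloor h/(6K)\rfloor\ge h/(12K)\ge9/\sqrt\rho$. Take three consecutive parts of $I$, each of length $2K\ell\ge h/6$. Cut the middle part into $2K$ pieces of length $\ell$.

*Case 1: at least $K$ pieces are not joining.* By (5) and $\rho\ell^2\ge81$, each such piece $J$ has $\Gamma(J)\ge\rho\ell^2/288$. So $\Gamma(I)=\Omega(\rho h^2/K)$. By Lemma 12, there are $O(Kc_{\rm tot}/\rho)$ such windows $I$.

*Case 2: at least $K$ pieces are joining.* Apply Lemma 14 to the middle part to obtain $U$, and put

$$\beta=\frac{72(1+4\Gamma(I))}{\rho h^2}.$$

By (5), at most $\beta N$ agents fail to reach $U$ across the first part. Every other agent reaches at least $N/2$ agents by the end of the middle part. By (5) again, it misses at most $\beta N$ agents at the end of the third part. Hence $p(I)\le\min\{1,2\beta\}$. Since these counts are integers, $p(I)=0$ if $\beta<1/N$.

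The windows of Case 2 with $4\Gamma(I)\le1$ contribute at most $T\sum_{h\ge h_0}288/(\rho h^2)=O(T/\sqrt\rho)$.

For the remaining windows, $\beta\le\beta':=576\,\Gamma(I)/(\rho h^2)$. Group those with $p(I)>0$ by the largest $\theta\in\{1,\frac12,\dots,2^{1-K}\}$ with $\theta\le\beta'$. Such a $\theta$ exists because $2^{1-K}\le1/N$. Each window in group $\theta$ has $p(I)\le4\theta$. By Lemma 12, the group has $O(c_{\rm tot}/(\rho\theta))$ members. Summing over the $K$ groups completes the proof. ∎

### B.2 Proof of Theorem 4

By Lemmas 13 and 15, it suffices to prove (2). Define

$$G_t=\frac1N\sum_{r\le t}\sum_vg_r(v),\qquad\mu_t(u)=t-k_t(u),\qquad\mu_t=\mathsf A_u\mu_t(u),\qquad\Lambda_t=1+\frac1N\sum_v\lambda_t(v).$$

The count $k_t(u)$ starts at $0$ and is nondecreasing in $t$. Counting missing gradients, and using $\nu_s(v)\le s$, gives

$$\|Z_t(u)-G_t\|\le L\mu_t(u),\qquad\frac1N\sum_v\big(t-s_{vu}(t)\big)\le\mu_t(u).\tag{6}$$

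*Learning rates.* Monotonicity of $k$ gives $\mu_t\le q_t(v)\le t$ and $q_t(v)\le q_{t-1}(v)+1$. Therefore

$$\lambda_t(v)^2\ge\sum_{j\ge0}(q_t(v)-j)_+\ge q_t(v)^2/2,$$

and so $\lambda_t(v)-\lambda_{t-1}(v)\le q_t(v)/\lambda_t(v)\le\sqrt2$. With (6), we obtain

$$0\le\Lambda_t-\widehat\Lambda_t(u)\le\sqrt2\,\mu_t(u),\qquad\Lambda_t^2\ge\sum_{r\le t}\mu_r.\tag{7}$$

*Distance to the leader.* Put $\beta_t=L\Lambda_t/D$ and $y_t=\Pi(-G_t/\beta_t)$. Fix $u$, and write $x=x_t(u)$ and $\hat\beta=L\widehat\Lambda_t(u)/D$. Adding the optimality conditions of the two projections gives

$$\beta_t\|x-y_t\|^2\le\langle Z_t(u)-G_t+(\hat\beta-\beta_t)x,\ y_t-x\rangle .$$

Since $\|x\|\le D$, (6) and (7) imply

$$e_t(u):=\|x_t(u)-y_t\|\le3D\mu_t(u)/\Lambda_t .$$

*Regret.* For any comparator $x^*$, convexity and Lipschitzness give

$$f_t(v,x_t(u))-f_t(v,x^*)\le\langle g_t(v),y_t-x^*\rangle+Le_t(u)+2Le_t(v).\tag{8}$$

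Apply be-the-leader to the functions $\langle G_t-G_{t-1},\cdot\rangle+\frac12(\beta_t-\beta_{t-1})\|\cdot\|^2$, with $\beta_0=0$. As $\beta_t$ is nondecreasing, this gives $\sum_t\langle G_t-G_{t-1},y_t-x^*\rangle\le DL\Lambda_T/2$. Now sum (8), apply $\mathsf A_u$, and use (7):

$$\mathsf A_u(\mathrm{Reg}_T(u))_+\le DLN\Big(\frac{\Lambda_T}2+9\sum_t\frac{\mu_t}{\Lambda_t}\Big)\le19\,DLN\Lambda_T.\tag{9}$$

*Bounding $\Lambda_T$.* Jensen's inequality gives $(\Lambda_T-1)^2\le\frac1N\sum_{u,t}q_t(u)$. For $\mathsf A=\mathrm{mean}$ and $\mathsf A=\max$, respectively,

$$\sum_tq_t(u)=\frac1{N^2}\sum_{v,w}|\nu^w\circ s_{wv}\circ s_{vu}|,\qquad\quad\sum_tq_t(u)\le\frac1N\sum_w|\nu^w\circ s_*\circ s_*|.$$

In both cases, Lemma 10 with equal weights gives $(\Lambda_T-1)^2\le6d_{\rm tot}+12\,\mathrm{Age}_{\mathsf A}$. This proves (2). ∎

### B.3 Proof of Proposition 5

We collect the gradients along an electrical flow. Fix a root $o$, and let $\Phi(u)\le H$ be the expected time for the walk $W$ to hit $o$ from $u$. Put

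$$\vartheta(u,v)=W(u,v)(\Phi(u)-\Phi(v))_+/N .$$

For $u\ne o$ we have $\sum_vW(u,v)(\Phi(u)-\Phi(v))=1$. So $\vartheta$ is an acyclic flow with net outflow $1/N$ at each such $u$. Let $P(u,v)=\vartheta(u,v)/\sum_w\vartheta(u,w)$, with $P(o,\cdot)=0$. Let $\pi$ be the random path that starts at a uniform agent $v_\pi$ and follows $P$ until it reaches $o$. By flow conservation, it uses link $e$ with probability $\vartheta(e)$.

Let $\ell_e(t)$ be the latest sending round among the messages delivered on $e$ before round $t$, or $0$ if there are none. With $Y_0=0$, agent $u$ computes and sends

$$Y_t(u)=\frac1N\big(z_t(u),\nu_t(u)\big)+\sum_wP(w,u)\,Y_{\ell_{(w,u)}(t)}(w).$$

Remove $z$ and $\nu$ from the records, and add $Y_t(o)$ to the root's record. Replace Step 1 of Algorithm 1 by $(Z_t(u),k_t(u))=Y_{s_{ou}(t)}(o)$, and take $\mathsf A=\max$. Each message now contains two vectors and $O(N)$ scalars.

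Unrolling the recursion gives

$$Y_t(o)=\mathbb E_\pi\big(z_{F_\pi(t)}(v_\pi),\ \nu_{F_\pi(t)}(v_\pi)\big),$$

where $F_\pi$ composes the lag maps $\ell_e$ backward along $\pi$. Causality gives $F_\pi(s_{ou}(t))\le s_{v_\pi u}(t)$. Hence $k_t(u)$ is still nondecreasing and (6) still holds. These were the only properties of Step 1 used to prove (9).

We have $t-\ell_e(t)\le1+b_{t-1}(e)$. Apply Lemma 10 along $\pi$, giving link $(u,v)$ the weight $(\Phi(u)-\Phi(v))/\Phi(v_\pi)$. Taking expectations,

$$\mathbb E|F_\pi|\le2H\sum_{\vartheta(u,v)>0}\frac{\vartheta(u,v)\,|\ell_{(u,v)}|}{\Phi(u)-\Phi(v)}\le2H(T+c_{\rm tot}).$$

A second application of Lemma 10 gives

$$\sum_tq_t(u)\le\mathbb E|\nu^{v_\pi}\circ F_\pi\circ s_*\circ s_*|\le8\big(d_{\rm tot}+2H(T+c_{\rm tot})+2\,\mathrm{Age}_{\max}\big).$$

Lemma 13, Proposition 3 and (9) complete the proof. ∎

### B.4 Lower bound for the general convex case

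Cut the rounds into consecutive blocks of length $m$, the last one possibly shorter. A schedule *$m$-separates $A$ from $B$* if, for every algorithm and every block, the plays of $B$ in that block do not depend on the losses assigned to $A$ from the start of that block onward.

**Lemma 16 (moving blockade).** Let $h>0$, and let $\phi:V\to[0,h]$ satisfy $\mathcal E_1(\phi)\le ch$. Put $m=\lceil h/16\rceil$. Then some schedule with no feedback delay and $\gamma_{\max}\le c$ $m$-separates $A=\{\phi=0\}$ from $B=\{\phi=h\}$.

*Proof.* We first choose levels that are cheap to hold. Write $\Delta_{uv}=\phi(v)-\phi(u)$, and for $y\in[0,h)$ set

$$F(y)=\frac1N\sum_{u,v}W(u,v)\,\Delta_{uv}\,\mathbf 1\big[\Delta_{uv}>2,\ \phi(u)\le y<\phi(v)\big].$$

Since $\Delta\le2(\Delta-1)$ for $\Delta>2$, we have $\int_0^hF\le4\mathcal E_1(\phi)\le4ch$. So $\{F\le8c\}$ has measure at least $h/2$. It is a finite union of intervals that are closed on the left. Choosing greedily from the left, we find points $y_1<\dots<y_m$ in it with gaps at least $8$. Put $\psi(u)=\#\{j:y_j<\phi(u)\}$. Then $\psi=0$ on $A$ and $\psi=m$ on $B$.

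*The schedule.* In the block that starts at round $s$, treat each link $(u,v)$ as follows. Hold the messages sent in rounds $s+\psi(u),\dots,s+\psi(v)-2$ until the end of round $s+\psi(v)-1$, or of round $T$ if that is earlier. Delay nothing else. Every held message is sent and delivered within the same block.

*Separation.* The set $\{(w,r):r\ge s+\psi(w)\}$ is closed under causal steps. It contains every $(v,r)$ with $v\in A$ and $r\ge s$. It contains no $(u,t)$ with $u\in B$ and $t<s+m$.

*Budget.* Suppose $(u,v)$ has positive backlog after round $s+j-1$, where $1\le j\le m$. Then $\psi(u)<j<\psi(v)$, so $\phi(u)\le y_j<\phi(v)$. The backlog is at most $k=\psi(v)-\psi(u)-1$, and $k\ge1$. The interval $[\phi(u),\phi(v))$ contains $k+1$ of the chosen points, so $\Delta_{uv}>8k>2$. Summing over links gives $\gamma_{s+j-1}\le F(y_j)/8\le c$. ∎

**Lemma 17.** If a schedule $m$-separates $A$ from $B$, there are random linear losses under which every algorithm has

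$$\mathbb E\,\mathrm{Reg}_T(u)\ge\tfrac14DL|A|\sqrt{T\min\{m,T\}}\qquad\text{for all }u\in B.$$

*Proof.* Let $w$ be a unit vector along a diameter of $\mathcal X$, and let $\varepsilon_j$ be independent uniform signs. In block $j$, give each agent of $A$ the loss $\varepsilon_jL\langle w,x\rangle$, and give the others zero loss. By separation, each $u\in B$ has expected global loss $0$.

Let $m_j$ be the block lengths. The better endpoint of the diameter has expected loss $-\frac12DL|A|\,\mathbb E|\sum_jm_j\varepsilon_j|$. The claim follows from Khintchine's inequality and $\sum_jm_j^2\ge\frac12T\min\{m,T\}$. ∎

*Proof of Theorem 6.* The constant feedback delay $\lfloor d\rfloor$ separates $V$ from $V$ with $m=\lfloor d\rfloor+1$. We compare this schedule with one that uses message delays, and take whichever has the larger $m$.

*Worst agent.* Let $\phi$, with range in $[0,\tau]$, attain $\tau=\tau(c)$. By symmetry of $W$, replacing $\phi$ with $\tau-\phi$ preserves $\mathcal E_1$. So we may assume that $\phi\le\tau/2$ on at least half of the agents. The function $\phi'=\frac12(\phi-\tau/2)_+$ has maximum $h=\tau/4$, and $\mathcal E_1(\phi')\le\mathcal E_1(\phi)/4\le ch$. Lemma 16 gives $m\ge\tau/64$. The better of the two schedules therefore has

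$$|A|\ge N/2,\qquad B\ne\emptyset,\qquad m\ge(d+\tau(c))/65.\tag{10}$$

Lemma 17 now gives the first bound.

*Average agent.* The case $c=0$ is covered by the feedback delay, so assume $c>0$. We use norms under the uniform distribution on $V$. By transitivity, the orthogonal projection onto the $\sigma_2$-eigenspace of $W$ has constant diagonal. Hence a suitably scaled Gaussian vector $\phi$ in that eigenspace has standard normal coordinates. It satisfies $\mathbb E\|\phi\|_1=\sqrt{2/\pi}>\frac34\mathbb E\|\phi\|_2$.

So there is an eigenvector with $\|\phi\|_2=1$ and $\|\phi\|_1\ge\frac34$. It has mean zero and $\mathcal E(\phi)=\rho$. By Cauchy–Schwarz,

$$\tfrac38\le\|\phi_+\|_1\le\tfrac18+\sqrt{|\{\phi\ge1/8\}|/N}.$$

Thus $\{\phi\ge\frac18\}$ has at least $N/16$ elements, and by the same argument so does $\{\phi\le-\frac18\}$.

Clip $\phi$ to $[-\frac18,\frac18]$, and map this interval affinely onto $[0,h]$ with $h=c/(16\rho)$. The result has $\mathcal E_1\le16h^2\rho=ch$. Lemma 16 gives $|A|,|B|\ge N/16$ and $m\ge c/(256\rho)$. Summing Lemma 17 over $u\in B$ proves the second bound.

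In both cases, some realization of the losses attains at least the expectation. ∎

## C Omitted Details in Section 5

*Proof of Theorem 7.* Let

$$\ell_t(x)=\frac1N\sum_v\Big(\langle g_t(v),x\rangle+\frac\alpha2\|x-x_t(v)\|^2\Big).$$

The minimizer of $\sum_{r\le t}\ell_r$ is $y_t=\Pi(-G_t^+/(\alpha t))$, where $G_t^+=\frac1N\sum_{r\le t}\sum_v(g_r(v)-\alpha x_r(v))$. Put $e_t(u)=\|x_t(u)-y_t\|$.

Under strong convexity, (8) gains the term $-\frac\alpha2\|x^*-x_t(v)\|^2$ on its right side. Its average over $v$ is then at most $\ell_t(y_t)-\ell_t(x^*)+3L\max_ue_t(u)$. Be-the-leader gives

$$\mathrm{Reg}_T\le3NL\sum_t\max_ue_t(u).$$

Let $a=t-s_*(t)$, which is at most $3\tau(\gamma_{\max})$ by Lemma 13. Every record used in round $t$ has stamp at least $s_*(t)$. So the average of these records differs from $G_t^+$ by at most $L(a+\delta_{\max})+\alpha Da$. Strong convexity and the bound on the subgradients imply $\alpha D\le2L$, so this difference is at most $9L\kappa$. Consequently,

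$$e_t(u)\le\min\Big\{D,\frac{9L\kappa}{\alpha t}\Big\}\le\frac{18L}\alpha\cdot\frac\kappa{t+\kappa}.$$

Finally, $\sum_{t\le T}1/(t+\kappa)\le\ln(1+T/\kappa)$. ∎

### C.1 Lower bound for the strongly convex case

*Proof of Theorem 8.* Consider a schedule that $m$-separates $A$ from $B$, and put $a=|A|/N$. Draw $p$ uniformly from $[0,1]$. Given $p$, draw independent Bernoulli$(p)$ variables $\xi_j$. In block $j$, set

$$f_t(v,x)=\tfrac\alpha2\big(x-D\xi_j\mathbf 1[v\in A]\big)^2 .$$

Up to a term that does not depend on $x$, the global loss is $\frac{\alpha N}2(x-aD\xi_j)^2$.

For $u\in B$, a play in block $j$ depends only on $\xi_1,\dots,\xi_{j-1}$ and the algorithm's randomness. Its expected excess loss over the fixed comparator $aDp$ is therefore

$$\frac{\alpha N}2\,\mathbb E(x_t(u)-aDp)^2\ge\frac{\alpha Na^2D^2}2\,\mathbb E\operatorname{Var}(p\mid\xi_1,\dots,\xi_{j-1})=\frac{\alpha Na^2D^2}{12(j+1)}.$$

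The last equality holds because the number $i$ of successes is uniform on $\{0,\dots,j-1\}$ and the posterior is $\mathrm{Beta}(i+1,j-i)$. A round $t$ in block $j$ has $j+1\le(t-1+2m)/m$. Summing over $t$,

$$\mathbb E\,\mathrm{Reg}_T(u)\ge\frac{\alpha Na^2D^2}{12}\,m\ln\Big(1+\frac T{2m}\Big)\qquad\text{for all }u\in B.\tag{11}$$

The right side increases with $m$, so the schedule in (10) proves the theorem. ∎

## D Omitted Details in Section 6

*Proof of Corollary 9.* On this cycle, $H=N^2$, $\operatorname{diam}G=N/2$ and $\rho=\sin^2(\pi/N)$. Proposition 3 gives $\tau(d)=\Theta(\rho^{-1/2}+d/\rho)$. Shared delays satisfy $c_{\rm tot}\le d_{\rm tot}$ and $\gamma_{\max}\le\delta_{\max}$. The upper bounds thus follow from Theorems 4 and 7.

For the lower bounds, let $d$ be the budget on $d_{\rm tot}/T$ or on $\delta_{\max}$. Put $c=d/4$ and $h=\max\{N/4,cN^2/2\}$. Let $A$ be an arc of $N/4$ agents, and set

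$$\phi(u)=h\min\{1,\ 4\operatorname{dist}(u,A)/N\}.$$

If $h=N/4$, then $\mathcal E_1(\phi)=0$. Otherwise $\mathcal E_1(\phi)\le\mathcal E(\phi)=2h^2/N^2=ch$. The set $B=\{\phi=h\}$ has at least $N/4$ agents. Lemma 16 gives message delays $c_t(u,v)$ that $m$-separate $A$ from $B$, with $m=\Omega(N+dN^2)$.

Now give agent $u$ the shared delay $d_t(u)=\max_vc_t(u,v)$. Increasing delays only shrinks the causal order, so the separation persists. Each link has weight $1/4$, and $t-\nu_t(u)$ is at most the sum of the original backlogs on the links leaving $u$. Hence $\delta_{\max}\le4c=d$ and $d_{\rm tot}\le dT$. Lemma 17 and (11) apply to every agent of $B$, which proves the lower bounds for both $\mathrm{Reg}_T$ and $\overline{\mathrm{Reg}}_T$. ∎
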